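# A Dichotomy for Adaptive Pool-based Active Learning with General Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which loss functions admit near-optimal Bayesian pool-based active learning, as measured by the generalized policy Gibbs error of Cuong, Lee and Ye (2014). We attach to every loss a combinatorial parameter, its *matching dimension*, and prove that the polynomial-time approximation threshold takes only two values. If the dimension is finite, the ratio $1-1/e-\epsilon$ is attainable for every prior, and $1-1/e+\epsilon$ is NP-hard. If it is infinite, every constant ratio is NP-hard. The same parameter decides whether the greedy criterion is a constant factor approximation and whether the benefit of adaptivity is bounded. For all metric and squared Euclidean losses, including the Hamming and $F_1$ losses, we show that the greedy criterion itself attains $1-1/e$, even though adaptive submodularity can fail. When such a loss is bounded, the criterion also nearly matches the optimal Bayes risk with a logarithmically larger budget.

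## 1 INTRODUCTION

In Bayesian pool-based active learning, a labeling of a pool is drawn from a known prior, and a learner adaptively queries $k$ of its labels. A standard measure of progress is the expected version space reduction. It is adaptive submodular, so a greedy policy obtains a $1-1/e$ fraction of its optimum (Golovin and Krause, 2011; Cuong et al., 2013). However, it treats a labeling with one wrong label in the same way as a labeling that is wrong everywhere.

Cuong et al. (2014) addressed this with the *generalized policy Gibbs error*, which weights each eliminated labeling by its loss against the truth. Their greedy criterion for it worked well in experiments with the Hamming and $F_1$ losses. They showed that adaptive submodularity can fail, proved a guarantee for a worst-case variant instead, and left open whether their average-case guarantee covers any interesting loss beyond the 0-1 loss. To our knowledge, it has not since been established for these or other general losses.

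In this paper, we settle the approximability of their objective for every loss. We define the *matching dimension* of a loss and show that, assuming $\mathrm P\ne\mathrm{NP}$, the following are equivalent.

1. The matching dimension is finite.
2. Some polynomial-time algorithm has a constant approximation ratio.
3. For every $\epsilon>0$, some polynomial-time algorithm has ratio $1-1/e-\epsilon$.
4. The greedy criterion has a constant approximation ratio.
5. The best non-adaptive policy is within a constant factor of the best adaptive policy.

The equivalence rests on a structural theorem. In dimension $d$, all but an $\epsilon$ fraction of the value of any policy is earned on $O(d^2/\epsilon^2)$ of its paths, whatever the prior and the budget.

For the usual losses, the greedy criterion already attains the threshold. We prove the ratio $1-1/e$ under a four-point inequality that holds for all metrics and all squared Euclidean distances. This cannot be derived from adaptive submodularity: we show that, over all priors, that property essentially singles out the 0-1 loss. We then use our analysis to bound the actual prediction loss of the greedy policy. Table 1 collects the approximation ratios.

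Table 1: Approximation Ratios for the Generalized Policy Gibbs Error (thresholds assume $\mathrm P\neq\mathrm{NP}$)

| Loss | Dimension | Greedy criterion | Polynomial-time threshold |
|---|---|---|---|
| 0-1 (previously known) | 1 | $1-1/e$ | $1-1/e$ |
| Metric or squared Euclidean | 1 | $1-1/e$ | $1-1/e$ |
| Any loss of finite dimension | $d$ | between $1/(6d^{3/2})$ and $3/(d+1)$ | $1-1/e$ |
| Any loss of infinite dimension | $\infty$ | 0 | 0 |

Several earlier works are close to ours. Fujii and Sakaue (2019) bound greedy policies through an adaptive submodularity ratio, which is identically one only for adaptive submodular functions. Golovin et al. (2010) use a different, adaptive submodular objective on pairs of hypotheses. Their work and that of Lim et al. (2015) concern the cost of reaching full coverage. Tosh and Dasgupta (2017) and Tosh and Hsu (2020) use the same loss-weighted potential as we do, and bound label complexity through a splitting index. Constant adaptivity gaps are known for submodular objectives with independent labels (Asadpour and Nazerzadeh, 2016; Gupta et al., 2017). Our guarantees allow arbitrary correlations and place their conditions only on the loss.

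## 2 PRELIMINARIES

Let $\mathcal X$ be a finite pool and $\mathcal Y$ a finite label set. The true labeling is drawn from a prior $p$ on $\mathcal Y^{\mathcal X}$ with support $\mathcal H$. A *policy* is a tree with examples at its internal nodes and labels on its edges. Let $\Pi_k$ be the set of policies of height at most $k$. We identify each node with its *version space*, the set of labelings in $\mathcal H$ that reach it.

A *loss* is a symmetric function $\ell:\mathcal Z\times\mathcal Z\to\mathbb R_{\ge0}$ that vanishes on the diagonal and is not identically zero. An *instance* for $\ell$ consists of $\mathcal X,\mathcal Y,p$, a budget $k\ge1$, and a map $\tau:\mathcal H\to\mathcal Z$ giving the target to be predicted. We write $L(h,h')=\ell(\tau(h),\tau(h'))$. Taking $\tau$ to be the identity gives the setting of Cuong et al. (2014). The map $\tau$ lets us hold the loss fixed while the pool varies.

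Give each ordered pair of labelings the weight $w(h,h')=p(h)p(h')L(h,h')$. For $A,B\subseteq\mathcal H$, define

$$\langle A,B\rangle=\sum_{h\in A,\,h'\in B}w(h,h'),\qquad W(A)=\langle A,A\rangle .$$

We assume $W(\mathcal H)>0$. Scaling $p$ does not change approximation ratios, so our constructions use unnormalized priors.

A policy *separates* two labelings if they end in different leaves, and it does so at the last node they share. Let $G(\pi|A)$ be the weight of the pairs in $A\times A$ that $\pi$ separates. Then $G(\pi)=G(\pi|\mathcal H)$ is the generalized policy Gibbs error, written $H_L^{\rm avg}(\pi)$ by Cuong et al. (2014). Let $\mathrm{OPT}_k=\max_{\pi\in\Pi_k}G(\pi)$.

Let $g(x|A)$ be the weight of the pairs in $A\times A$ that disagree on $x$, and let $\delta(A)=\max_x g(x|A)$. Both are nondecreasing in $A$. At version space $A$, the expected marginal gain of $x$ is $g(x|A)/p(A)$. The *average generalized Gibbs error criterion* therefore queries an example attaining $\delta(A)$. We write $\pi^{\rm g}_m$ for $m$ steps of this greedy criterion, with arbitrary tie-breaking.

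Algorithms are deterministic. They receive $k$, the table of labelings in $\mathcal H$, and the normalized weights $w/W(\mathcal H)$, and they output a policy. As the weights are real numbers, they are read by approximation: in $b$ steps, an algorithm obtains some rational within $2^{-b}$ of a requested weight. Polynomial time refers to the size of the table.

We use two facts about maximum coverage.

- Greedily choosing $K$ sets covers at least $1-1/e$ times the weight covered by the best $K$ sets (Nemhauser et al., 1978).
- For every $\epsilon>0$, it is NP-hard to distinguish set systems in which $K$ sets cover the ground set from those in which any $K$ sets cover at most a $1-1/e+\epsilon$ fraction of it (Feige, 1998). We may assume that every element lies in some set.

## 3 THE MATCHING DIMENSION

### 3.1 DEFINITION AND EXAMPLES

For finitely supported measures $u,v$ on $\mathcal Z$, write $\langle u,v\rangle=\sum_{z,z'}u(z)v(z')\ell(z,z')$. A *unit pair* on $a,b\in\mathcal Z$ is a measure $v=\alpha\mathbf 1_a+\beta\mathbf 1_b$ with $\alpha,\beta>0$ and $\langle v,v\rangle=2\alpha\beta\,\ell(a,b)=1$. Unit pairs $v_1,\dots,v_M$ are *nearly isolated* if

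$$\sum_{i\ne j}\langle v_i,v_j\rangle<1 .$$

The *matching dimension* $d(\ell)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of nearly isolated families.

Thus $d(\ell)$ counts how many almost unrelated distinctions a prior can make equally important. It is a weighted relative of the uniquely restricted matchings of Golumbic et al. (2001).

If $v$ and $v'$ are unit pairs on $a,b$ and on $a',b'$, the AM-GM inequality gives

$$\langle v,v'\rangle^2\ \ge\ \frac{\max\{\ell(a,a')\ell(b,b'),\ \ell(a,b')\ell(b,a')\}}{\ell(a,b)\,\ell(a',b')}. \tag{1}$$

In particular, $d(\ell)=1$ whenever $\ell$ satisfies the *four-point inequality*

$$\ell(a,b)\,\ell(a',b')\le2\big[\ell(a,a')\ell(b,b')+\ell(a,b')\ell(b,a')\big]\quad\text{for all }a,b,a',b'. \tag{2}$$

Call $\ell$ *squared Euclidean* if $\ell(z,z')=\|\phi(z)-\phi(z')\|^2$ for some map $\phi$ into a Hilbert space. We allow metrics to vanish on distinct points.

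**Proposition 1.**

*(a) Metric and squared Euclidean losses satisfy (2). These include the 0-1, Hamming and $F_1$ losses.*

*(b) If $\ell(a,b)\le K\max\{\ell(a,c),\ell(c,b)\}$ for all $a,b,c$, then $d(\ell)<1+\sqrt K$. This covers every positive power of a metric.*

*(c) If every finite principal submatrix of $\ell$ has at most $r$ positive eigenvalues, then $d(\ell)\le r$. This covers every loss on $r$ classes.*

*(d) The tolerance loss $\mathbf 1(|z-z'|>1)$ on $\mathbb R$ has infinite dimension.*

The proof is in Appendix F.

### 3.2 THE STRUCTURE OF ADAPTIVE POLICIES

A set of root-to-leaf paths of $\pi$ *carries* the pairs that $\pi$ separates at nodes on those paths. A policy can have exponentially many paths, but in finite dimension a few of them carry almost all of its value.

**Theorem 1.** *Let $d=d(\ell)<\infty$. For every instance, every policy $\pi$ and every $A\subseteq\mathcal H$, the following hold for the pairs in $A\times A$.*

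*(a) Some single path carries weight at least $G(\pi|A)/(5d^{3/2})$.*

*(b) For every $\epsilon\in(0,1)$, some set of at most $9(d+1)^2/\epsilon^2$ paths carries weight at least $(1-\epsilon)G(\pi|A)$.*

We cut the leaves into intervals, so that every pair joining two intervals is carried by a boundary path. If much weight remained inside the intervals, there would be $d+1$ heavy sets with little weight between them. A duality argument rounds these sets to $d+1$ nearly isolated pairs, which is impossible. Appendix A gives the proof.

## 4 APPROXIMABILITY FOR EVERY LOSS

We can now state the main result.

**Theorem 2.** *Let $\ell$ be any loss.*

*(a) If $d(\ell)<\infty$, then for every $\epsilon>0$ a polynomial-time algorithm finds, on every instance, a policy $\pi\in\Pi_k$ with $G(\pi)\ge(1-1/e-\epsilon)\mathrm{OPT}_k$.*

*(b) For every $\epsilon>0$, a polynomial-time algorithm with ratio $1-1/e+\epsilon$ implies $\mathrm P=\mathrm{NP}$.*

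*(c) If $d(\ell)=\infty$, a polynomial-time algorithm with any constant positive ratio implies $\mathrm P=\mathrm{NP}$.*

*Parts (b) and (c) hold even for binary labels.*

The algorithm enumerates all policies with fewer than $9(d+1)^2/\epsilon^2$ internal nodes. It completes every leaf with one greedily chosen batch of queries and returns the best result. Enumeration followed by greedy completion is familiar from budgeted coverage (Khuller et al., 1999). Here it works because Theorem 1 bounds the number of adaptive decisions that matter.

For part (c), we make the learner find several hidden elements of a coverage instance before it can tell which nearly isolated pair to separate. For the tolerance loss, the reduction also works when $p$ and $\tau$ are given exactly as rationals. Appendix B gives the proof.

## 5 PROPERTIES OF THE GREEDY CRITERION

Our greedy guarantees use the following form of the standard argument (Nemhauser et al., 1978; Golovin and Krause, 2011).

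**Lemma 1.** *Let $\lambda\ge1$. If $G(\pi|A)\le\lambda\delta(A)$ for all $\pi\in\Pi_k$ and $A\subseteq\mathcal H$, then $G(\pi^{\rm g}_m)\ge\big(1-(1-1/\lambda)^m\big)\mathrm{OPT}_k$ for all $m$.*

*Proof.* Let $\pi^*$ be optimal and put $G_t=G(\pi^{\rm g}_t)$. A pair separated by $\pi^*$ is either separated by $\pi^{\rm g}_t$ or lies in a leaf $A$ of $\pi_t^{\rm g}$. Hence $\mathrm{OPT}_k-G_t\le\sum_AG(\pi^*|A)\le\lambda(G_{t+1}-G_t)$. The bound follows by induction on $t$. □

### 5.1 ARBITRARY LOSSES

Let $\rho(\ell)$ be the infimum of $G(\pi^{\rm g}_k)/\mathrm{OPT}_k$ over all instances for $\ell$. Define $\nu(\ell)$ in the same way for the best non-adaptive policy.

**Theorem 3.** *If $d=d(\ell)$ is finite, then $\rho(\ell)$ and $\nu(\ell)$ both lie between $1/(6d^{3/2})$ and $3/(d+1)$. If it is infinite, both are zero, even for binary labels. Moreover, there are losses of arbitrarily large finite dimension with $\rho=\Omega(1/d)$, and others with $\rho=O(d^{-3/2}\log d)$.*

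The last sentence shows that neither exponent can be improved for the greedy criterion. The lower bound comes from Theorem 1(a). The upper bound uses an identifier example that the greedy policy overlooks, an idea that Cuong et al. (2014) applied to the maximum entropy criterion. Appendix C gives the proof.

### 5.2 METRIC AND SQUARED EUCLIDEAN LOSSES

Let $T(\pi)=W(\mathcal H)-\max_CW(C)$, where $C$ ranges over the leaves of $\pi$. This is the worst-case objective $T_L^{\rm worst}$, for which Cuong et al. (2014) introduced a separate criterion.

**Theorem 4.** *Suppose that $\ell$ satisfies (2). For every instance and every $m$,*

$$G(\pi^{\rm g}_m)\ge(1-e^{-m/k})\,\mathrm{OPT}_k .$$

*If $k\ge3$, the same policy also satisfies $T(\pi^{\rm g}_m)\ge(1-e^{-m/k})\max_{\pi\in\Pi_k}T(\pi)$.*

We verify the hypothesis of Lemma 1 with $\lambda=k+\frac12$, which is small enough because $1-1/(k+\frac12)<e^{-1/k}$. As in analyses of generalized binary search (Kosaraju et al., 1999; Dasgupta, 2004), we follow the heaviest answers down the optimal tree. The new difficulty is the weight inside the branches that leave this path. After uncrossing those branches, we use (2) to cancel the weight of all but one of them. Appendix D gives the proof.

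The next proposition, proved in Appendix F, explains why adaptive submodularity cannot give this theorem.

**Proposition 2.** *Let $|\mathcal X|\ge4$ and let $L$ be a loss on $\{0,1\}^{\mathcal X}$. Suppose that, for every prior, the marginal gains $g(x|A)/p(A)$ never increase when a label is observed. Then $L$ is constant on the pairs of labelings at Hamming distance $2,\dots,|\mathcal X|-1$.*

### 5.3 PREDICTION LOSS

The objective $G$ is a surrogate for the loss of the final prediction. To measure that loss, define

$$r(A,z)=\sum_{h\in A}p(h)\,\ell(\tau(h),z),\qquad r(A)=\inf_{z\in\mathcal Z}r(A,z).$$

The *Bayes risk* of a policy is $R(\pi)=\sum_Cr(C)$, summed over its leaves. Let $H_{1/2}(p)=2\ln\sum_h\sqrt{p(h)}$ be the Rényi entropy of the prior, which is at most $\ln|\mathcal H|$.

**Theorem 5.** *Let $\ell\le1$ be a metric or squared Euclidean loss, let $k\ge3$, and let $\eta,\epsilon\in(0,1]$. If $m\ge(6k/\eta)\big(H_{1/2}(p)+3\ln(1/\epsilon)\big)$, then*

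$$R(\pi^{\rm g}_m)\le(1+\eta)\min_{\pi\in\Pi_k}R(\pi)+\epsilon .$$

As in Tosh and Dasgupta (2017), the potential $W$ decays geometrically while good queries exist. We need no splitting assumption, because once no good query exists, no policy in $\Pi_k$ can reduce the remaining risk by much. Appendix E gives the proof.

## 6 CONCLUSION

The approximation threshold of the generalized policy Gibbs error is $1-1/e$ for every loss of finite matching dimension and zero for every other loss. For metric and squared Euclidean losses, the criterion of Cuong et al. (2014) attains the threshold without modification.

Two limitations remain. The exponent in the running time of Theorem 2(a) depends on $d/\epsilon$. Also, Theorem 5 is weak under independent label noise, where $H_{1/2}(p)$ grows linearly with the pool. Theorems 1 to 4 apply to such priors unchanged, with running time measured in the size of the support.

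## A APPENDIX: PROOF OF THEOREM 1

For $B\subseteq\mathcal H$, define

$$N(B)=\inf\Big\{\sum_{h\in B}p(h)y(h)\ :\ y\ge0,\ \ L(a,b)\le y(a)y(b)\ \text{ for all }a,b\in B\Big\}.$$

Summing the constraints with weights $p(a)p(b)$ gives the first inequality below. Restricting $y$ gives the second.

$$W(B)\le N(B)^2,\qquad N(B\cup B')\ge N(B)+N(B')\ \text{ for disjoint }B,B'. \tag{3}$$

**Claim 1.** *If $A_1,\dots,A_{d+1}\subseteq\mathcal H$ are disjoint, then $\min_iN(A_i)^2\le2\sum_{i\ne j}\langle A_i,A_j\rangle$.*

*Proof.* Otherwise, choose $s>0$ with

$$\sum_{i\ne j}\langle A_i,A_j\rangle<s^2<\tfrac12\min_iN(A_i)^2 .$$

Fix $i$. Let $\mathcal K\subseteq\mathbb R^{A_i}$ be the convex hull of the unit pairs on $A_i$ for the loss $L$. It is nonempty because $N(A_i)>0$. We show that $\mathcal K$ meets the open convex set $\mathcal O=\{u:u(h)<p(h)/s\text{ for all }h\in A_i\}$.

If it does not, there is $y\neq0$ with $y\cdot u\le y\cdot v$ for all $u\in\mathcal O$ and $v\in\mathcal K$. Since $\mathcal O$ is unbounded below in every coordinate, $y\ge0$. Scale $y$ so that $\sum_{h\in A_i}p(h)y(h)=\sqrt2\,s$. Then $y\cdot v\ge\sqrt2$ for every unit pair $v$.

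When $L(a,b)>0$, the infimum of $y\cdot v$ over unit pairs on $a,b$ is $\sqrt{2y(a)y(b)/L(a,b)}$. Hence $L(a,b)\le y(a)y(b)$ for all $a,b\in A_i$. This gives $N(A_i)\le\sqrt2\,s$, contrary to the choice of $s$.

So for each $i$ there is a random unit pair $v_i$ on $A_i$ with $\mathbb E[v_i]\le p/s$. If we draw these independently, then

$$\mathbb E\sum_{i\ne j}\langle v_i,v_j\rangle\le s^{-2}\sum_{i\ne j}\langle A_i,A_j\rangle<1 .$$

Mapping a suitable outcome to $\mathcal Z$ by $\tau$ gives $d+1$ nearly isolated unit pairs, a contradiction. □

**Claim 2.** *If every path of $\pi$ carries weight at most $\gamma$ within $B\times B$, then $G(\pi|B)\le N(B)\sqrt{2\gamma}$.*

*Proof.* We use induction on the height. The cases of height zero and $\gamma=0$ are trivial. If $N(B)\le\sqrt{2\gamma}$, the claim follows from $G(\pi|B)\le W(B)\le N(B)^2$.

Otherwise, let $g\le\gamma$ be the weight separated at the root. Every path of a subtree below the root carries at most $\gamma-g$. By induction and (3),

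$$G(\pi|B)\le g+N(B)\sqrt{2\gamma-2g}\le g+N(B)\Big(\sqrt{2\gamma}-\frac g{\sqrt{2\gamma}}\Big)\le N(B)\sqrt{2\gamma}.\qquad\square$$

**Cutting the leaves into blocks.** Intersect all leaves with $A$, write $G=G(\pi|A)$, and assume $G>0$. Fix $t>0$ and scan the leaves from left to right, adding each to a current block $B$. If adding a leaf would make $G(\pi|B)>t$, declare that leaf a *divider* instead and start a new block after it.

This gives a partition $B_1,C_1,\dots,B_M,C_M,B_{M+1}$ of $A$, with dividers $C_i$, such that

$$G(\pi|B_i)\le t\quad(i\le M+1),\qquad G(\pi|B_i\cup C_i)>t\quad(i\le M).$$

The lowest common ancestor of two leaves is an ancestor of every leaf between them. Therefore the paths to the dividers carry every separated pair that does not lie inside one block.

**Proof of (a).** Let $\gamma$ be the largest weight carried by a path, and take $t=2\sqrt d\,\gamma$. Suppose $M\ge d+1$, and put $A_i=B_i\cup C_i$ for $i\le d+1$. Claim 2 gives $N(A_i)^2>t^2/(2\gamma)=2d\gamma$. Pairs joining different $A_i$ are carried by the paths to $C_1,\dots,C_d$, so their total weight is at most $d\gamma$. This contradicts Claim 1. Hence $M\le d$, and

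$$G\le(d+1)t+d\gamma\le5d^{3/2}\gamma .$$

**Proof of (b).** Take $t=\epsilon^2G/(9(d+1)^2)$. Since $Mt\le G$, there are at most $9(d+1)^2/\epsilon^2$ dividers. It suffices to show that $\sum_iG(\pi|B_i)\le\epsilon G$.

Suppose not. The numbers $\sqrt{G(\pi|B_i)}$ are at most $\sqrt t$, so their sum exceeds $\epsilon G/\sqrt t=3(d+1)\sqrt G$. Distribute them among $d+1$ groups, always adding to the group with the smallest sum. The final sums differ by at most $\sqrt t$, so each exceeds $3\sqrt G-\sqrt t>2\sqrt G$.

Let $A_j$ be the union of the blocks in group $j$. By (3), $N(A_j)^2>4G$. Every pair joining two groups is separated by $\pi$, so $\sum_{i\ne j}\langle A_i,A_j\rangle\le G$. This contradicts Claim 1. □

## B APPENDIX: PROOF OF THEOREM 2

**Proof of (a).** We may assume $\epsilon<1$. Apply Theorem 1(b) to an optimal policy $\pi^*$ with $A=\mathcal H$, and let $P$ be the union of the resulting paths. A *fork* is a node with at least two children in $P$. There are fewer than $9(d+1)^2/\epsilon^2$ forks.

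Define a policy $\pi'$ that walks down $P$ from the root.

- At an internal node that is not a fork, it moves to the only child in $P$ without querying.
- At a fork, it queries the example. It moves to the resulting child if that child is in $P$, and stops otherwise.
- At a leaf, it stops.

After stopping, it takes a fixed path of $P$ through the current node and queries all remaining examples on that path in one batch. All its queries lie on this path, so $\pi'\in\Pi_k$.

Suppose $\pi^*$ separates $(h,h')$ at a node $v\in P$. Under $h$, the answers at the proper ancestors of $v$ lead toward $v$, so the walk reaches $v$. The example at $v$ is therefore queried, and $\pi'$ separates the pair. Thus $G(\pi')\ge(1-\epsilon)\mathrm{OPT}_k$.

The algorithm enumerates all $\sigma\in\Pi_k$ with fewer than $9(d+1)^2/\epsilon^2$ internal nodes. For fixed $d$ and $\epsilon$ there are polynomially many. At a leaf of $\sigma$ of depth $j$, choosing a batch of $k-j$ examples is a maximum coverage problem on the pairs in that leaf, and the algorithm solves it greedily. When $\sigma$ is the adaptive part of $\pi'$, the completed policy has value at least $(1-1/e)G(\pi')$.

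It remains to account for rounding. Normalize $W(\mathcal H)=1$. Every pair of positive weight disagrees on some example, so $\mathrm{OPT}_k\ge1/|\mathcal X|$. Use nonnegative approximations of the weights within $\epsilon/(8|\mathcal H|^2|\mathcal X|)$. These change the value of any policy by at most $\epsilon\,\mathrm{OPT}_k/8$. The ratio is then at least $(1-1/e)(1-9\epsilon/8)-\epsilon/8\ge1-1/e-\epsilon$.

**Proof of (b).** Choose $z_0,z_1$ with $\ell(z_0,z_1)>0$. Given a coverage instance, take its sets as the pool. Let $h_0$ be identically zero, with target $z_0$. For each element $u$, let $h_u(S)=\mathbf 1(u\in S)$, with target $z_1$. Give all these labelings unit mass, merging identical ones. The value of a policy is proportional to the number of elements covered by the sets it queries under $h_0$. The result follows from Feige's theorem.

**Proof of (c).** Suppose a polynomial-time algorithm has ratio $\alpha>0$. Put $\theta=59/60$ and fix an integer $r$ with $3\theta^r<\alpha$.

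*The coverage gap.* Start from Feige's problem with budget $K_0$, where in the negative case any $K_0$ sets cover at most $2/3$ of the elements. Take disjoint copies of the instance, and let $K$ be $K_0$ times the number of copies. Replicate all elements equally often, and call the resulting ground set $U$. In the positive case, $K$ sets cover $U$.

In the negative case, any $9K/8$ sets leave at least $|U|/60$ elements uncovered. Indeed, at least a tenth of the copies receive at most $5K_0/4$ sets. Each such copy is at most $5/6$ covered, since among any $K'\ge K_0$ sets, some $K_0$ cover a $K_0/K'$ fraction of their union.

Set $k=\lfloor9K/8\rfloor+1$. With polynomially many copies and replicas, we can ensure that

$$r^2+r\lceil\log_2|U|\rceil\le K/8,\qquad 60k\le\theta^r|U|. \tag{4}$$

*The labelings.* Let $M=|U|^r$. For each $u=(u_1,\dots,u_r)\in U^r$, create a *couple* of labelings $a_u,b_u$. For each set $S$, create the following binary *$S$-examples*, which $a_u$ and $b_u$ both answer according to $u$:

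- for each $I\subseteq\{1,\dots,r\}$, whether $u_i\in S$ for some $i\in I$;
- for each $i$ and $j$, whether $u_i\in S$ and the $j$th bit of the name of $u_i$ is 1.

Finally, for each $u$, create an example $x_u$ that is labeled 1 by $a_u$ alone. Only $x_u$ separates $a_u$ from $b_u$.

**Claim 3.** *In the positive case, some policy in $\Pi_k$ separates all $M$ couples. In the negative case, every policy in $\Pi_k$ separates at most $2\theta^rM$ couples.*

*Proof.* In the positive case, go through a cover and ask, for each of its sets, whether it contains a coordinate that is still unknown. At most $r$ answers are positive. After each of these, find the coordinates concerned with at most $r$ queries and read their bits. By (4), this identifies $u$ within $k-1$ queries. Then query $x_u$.

In the negative case, run the policy on $b_u$ for a uniformly random $u$. We bound the probability that it queries $x_u$. Every example $x_{u'}$ receives the answer 0 and gives no information. During the first $k-1$ queries, whenever an $S$-example is queried, reveal all coordinates of $u$ that lie in $S$. This information determines the answer.

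Let $V$ be the set of elements outside the sets used so far, so that $|V|\ge|U|/60$. Let $j$ be the number of hidden coordinates. Given everything revealed, these coordinates are independent and uniform on $V$. With the convention $0^0=1$, the quantity

$$\Phi=\Big(1-\frac{|U|}{60|V|}\Big)^j$$

is a nonnegative martingale. To check this, suppose $V$ shrinks to $V'$. Each hidden coordinate stays hidden with probability $q=|V'|/|V|$, and

$$1-q+q\Big(1-\frac{|U|}{60|V'|}\Big)=1-\frac{|U|}{60|V|}.$$

Initially $\Phi=\theta^r$, so the probability that $j=0$ after $k-1$ queries is at most $\theta^r$. At that time all $k$ queries are determined. If $j\ge1$, the conditional probability that they include $x_u$ is at most $k/|V|\le\theta^r$, by (4). □

*The weights.* Since $d(\ell)=\infty$, there are $M$ unit pairs whose cross weight $c=\sum_{i\ne j}\langle v_i,v_j\rangle$ is arbitrarily small. Indeed, a random choice of $M$ out of $M'$ nearly isolated pairs has expected cross weight at most $(M/M')^2$. Use these pairs as the targets and masses of the couples. The normalized weights are then within $c$ of the *ideal* weights, which equal $1/(2M)$ on $(a_u,b_u)$ and $(b_u,a_u)$, and zero elsewhere.

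Let $t$ be the time bound of the algorithm on our table. Run the algorithm, answering each request of precision $2^{-b}$ with the ideal weight to within $2^{-b-1}$. These answers are valid for a true instance with $c<2^{-t-1}$, and we never need to construct that instance.

In the positive case, the output has value at least $\alpha M$, so it separates at least $\alpha M-1$ couples. This exceeds $2\theta^rM$, because $\theta^rM\ge1$ by (4). By Claim 3, counting the separated couples decides the coverage problem. □

For the tolerance loss, the pairs in Appendix F have polynomial bit length and $c<1$. They can therefore be supplied exactly, with the same conclusion.

## C APPENDIX: PROOF OF THEOREM 3

**Lower bounds.** The examples on a path form a non-adaptive policy that separates every pair carried by that path. Theorem 1(a) therefore gives $\nu\ge1/(5d^{3/2})$.

Within $A\times A$, a path of length at most $k$ carries at most $k\delta(A)$. Hence Lemma 1 applies with $\lambda=5d^{3/2}k$, and

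$$\rho\ge1-\exp\big(-1/(5d^{3/2})\big)\ge1/(6d^{3/2}).$$

**Upper bounds.** The case $d=1$ is trivial. Take $M\ge2$ nearly isolated unit pairs with cross weight $c<1$. Use them as the targets and masses of couples $a_i,b_i$. The pool contains an identifier $x_0$, labeled $i$ by couple $i$, and examples $x_1,\dots,x_M$, where $x_i$ is the indicator of $a_i$.

For $k=2$, querying $x_0$ and then the appropriate $x_i$ has value $M+c$. The gain of $x_0$ never exceeds $c$, while the gain of $x_i$ is at least 1 as long as couple $i$ is in the version space. So the greedy policy queries indicators until a single labeling remains or the budget ends. It separates at most two couples, as does any non-adaptive policy. Both ratios are at most $(2+c)/(M+c)\le3/(M+1)$.

For binary labels, replace $x_0$ by its $\lceil\log_2M\rceil$ bits and take $k=\lceil\log_2M\rceil+1$. The same argument gives ratios at most $(k+1)/M$, which tends to zero.

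**Losses with $\rho=\Omega(1/d)$.** Let $\mathcal Z$ consist of $D$ disjoint two-point sets, with loss 1 within each and 0 between them. Then $d\ge D$, and Proposition 1(c) gives $d=D$. Split any $A$ into $D$ parts according to the targets. There is no weight between the parts, and (2) holds within each. Inequality (6) of Appendix D gives $G(\pi|A)\le D(k+\frac12)\delta(A)$, and Lemma 1 applies.

**Losses with $\rho=O(d^{-3/2}\log d)$.** Let $\mathcal Z$ be the leaves of a complete binary tree of height $n\ge2$. Let the loss be 1 between siblings, and $4^{-j}$ between leaves whose lowest common ancestor has height $j\ge2$.

Consider $M\ge2$ nearly isolated pairs on points $a_i,b_i$. By (1), these $2M$ points are distinct. The tree structure gives

$$\ell(b_i,b_j)\ge\min\{\ell(b_i,a_i),\ell(a_i,a_j),\ell(a_j,b_j)\}\ge\ell(b_i,a_i)\,\ell(a_i,a_j)\,\ell(a_j,b_j).$$

So (1) yields $\langle v_i,v_j\rangle\ge\ell(a_i,a_j)$. Choose $J$ with $M/4<2^{n-J}\le M/2$. At least $M$ ordered pairs $i\ne j$ have $a_i,a_j$ in the same subtree of height $J$. Hence $1>M4^{-J}>M^3/(16\cdot4^n)$, which shows that $d^{3/2}\le4\cdot2^n$.

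Now take one labeling of unit mass for each leaf, let the pool consist of the indicators of all subtrees, and put $k=n$. Binary search gives $\mathrm{OPT}_k=W(\mathcal H)\ge2^n$. A subtree of height $j\ge1$ has gain at most $2\cdot2^j\sum_{i>j}2^{i-1}4^{-i}\le1$. A single leaf has gain less than 3, and at least 2 while it and its sibling remain.

The greedy policy therefore queries single leaves until it finds the truth or exhausts its budget. Thus $\rho\le3n2^{-n}\le12n\,d^{-3/2}$. Combining $\rho\le3n2^{-n}$ with $\rho\ge1/(6d^{3/2})$ shows that $d\to\infty$ and $n=O(\log d)$. □

## D APPENDIX: PROOF OF THEOREM 4

Multiplying (2) by four prior masses shows that $w$ also satisfies (2). Summing over $a,b\in B$ and $a',b'\in B'$ gives

$$2\langle B,B'\rangle\ge\sqrt{W(B)W(B')}\ge\min\{W(B),W(B')\}. \tag{5}$$

Fix $A\subseteq\mathcal H$ and $\pi\in\Pi_k$, and write $\delta=\delta(A)$. We prove that

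$$G(\pi|A)\le(k+\tfrac12)\delta. \tag{6}$$

This is immediate for $k=1$. The next two claims cover the other cases.

**Claim 4.** *If $k\ge3$, some leaf $C$ of $\pi$ satisfies $W(A\cap C)\ge W(A)-(k+\frac12)\delta$.*

*Proof.* We may assume $W(A)>(k+\frac12)\delta\ge\frac72\delta$. For $S\subseteq A$, write $c(S)=2\langle S,A\setminus S\rangle$.

An example $x$ splits $A$ into classes $A_y$. Let $y_x$ maximize $u=W(A_{y_x})$, and put $S_x=A\setminus A_{y_x}$. Then $c(S_x)\le g(x|A)\le\delta$. We first show that $W(S_x)\le\delta/2$.

By (5), $\sum_{y\ne y_x}W(A_y)\le c(S_x)\le\delta$, so $u\ge W(A)-2\delta>\frac32\delta$. Also by (5), $W(S_x)\le\delta^2/u$. Hence

$$u+\delta^2/u\ \ge\ W(A)-c(S_x)\ >\ \tfrac52\delta .$$

This is impossible for $\frac32\delta<u\le2\delta$. So $u>2\delta$, and $W(S_x)\le\delta/2$.

Follow $\pi$, answering $y_x$ to each query $x$. Let $x_1,\dots,x_j$ be the queries, where $j\le k$, and let $C$ be the leaf reached. Then $A\setminus C=\bigcup_iS_{x_i}$.

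We uncross these sets as is done for multiway cuts (Svitkina and Tardos, 2004). Among all families $T_i\subseteq S_{x_i}$ with union $A\setminus C$ and with $c(T_i)\le\delta$ for all $i$, choose one minimizing $\sum_i|T_i|$. We have the identity

$$c(T\setminus T')+c(T'\setminus T)=c(T)+c(T')-4\langle T\cap T',\,A\setminus(T\cup T')\rangle .$$

If two members overlapped, we could therefore delete the overlap from one of them without increasing its value of $c$. So the $T_i$ are disjoint.

Relabel them so that $W(T_1)$ is largest. By (5), $2\langle T_1,T_i\rangle\ge W(T_i)$ for $i>1$. Consequently,

$$\begin{aligned}W(A)-W(A\cap C)&=\sum_ic(T_i)+\sum_iW(T_i)-2\sum_{i<i'}\langle T_i,T_{i'}\rangle\\&\le k\delta+W(T_1)\ \le\ (k+\tfrac12)\delta .\qquad\square\end{aligned}$$

Since $G(\pi|A)\le W(A)-W(A\cap C)$, this proves (6) for $k\ge3$.

**Claim 5.** *If $k=2$, then $G(\pi|A)\le\frac52\delta$.*

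*Proof.* The case $\delta=0$ is trivial, so scale the weights to make $\delta=1$. Let the first query $x$ split $A$ into $A_1,A_2,\dots$, and let the second queries have gains $g_1\ge g_2\ge\cdots$ on these classes. Note that $g_i\le W(A_i)$ and $G(\pi|A)=g(x|A)+\sum_ig_i$.

Suppose first that $g_1\le2/3$. By (5),

$$1\ge g(x|A)=\sum_{i<j}2\langle A_i,A_j\rangle\ge g_2+2\sum_{j\ge3}g_j .$$

Hence $\sum_ig_i\le g_1+g_2+(1-g_2)/2\le3/2$, as required.

Now suppose that $g_1>2/3$. Let $x'$ be the second query in $A_1$, and put $B=A\setminus A_1$. Let $s=2\langle A_1,B\rangle\le1$ and $t=W(B)$. Let $s'$ and $t'$ be the parts of $s$ and $t$ contributed by pairs that disagree on $x'$. Then $g_1+s'+t'=g(x'|A)\le1$.

Sum the four-point inequality for $w$ over all $a,b\in A_1$ that disagree on $x'$ and all $a',b'\in B$ that agree on $x'$. In each product on the right, at least one of the two pairs disagrees on $x'$. Therefore

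$$\begin{aligned}g_1(t-t')&\le4\Big[\Big(\frac s2\Big)^2-\Big(\frac{s-s'}2\Big)^2\Big]=2ss'-s'^2\\&\le1-(1-s')^2\ \le\ 1-g_1^2-2g_1t'.\end{aligned}$$

It follows that $g_1+t\le1/g_1<3/2$. So $G(\pi|A)\le s+g_1+t\le5/2$. □

Put $\lambda=k+\frac12$. Since $\ln\frac{2k+1}{2k-1}>\frac1k$, we have $1-1/\lambda<e^{-1/k}$. Inequality (6) and Lemma 1 prove the bound on $G$.

For the bound on $T$, let $W^*$ be the largest leaf weight of a policy maximizing $T$ over $\Pi_k$. At a greedy node $A$, Claim 4 gives $\delta(A)\ge(W(A)-W^*)/\lambda$. Every child $A'$ has $W(A')\le W(A)-\delta(A)$, and so

$$W(A')-W^*\le(1-1/\lambda)\big(W(A)-W^*\big).$$

Iterating this along each path completes the proof. □

## E APPENDIX: PROOF OF THEOREM 5

Both kinds of loss satisfy

$$\ell(a,z)\le2\ell(a,b)+2\ell(b,z),\qquad W(B)\le2p(B)\,r(B,z). \tag{7}$$

For metrics, both follow from the triangle inequality. For squared Euclidean losses, the first is the squared triangle inequality, and the second says that a variance is at most the second moment about any point.

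The function $r$ is nonnegative and superadditive on disjoint sets. Predicting the target of a posterior sample shows that $r(A)\le W(A)/p(A)$ for nonempty $A$.

Let $\pi^*$ minimize $R$ over $\Pi_k$, and put $\theta=\eta/(4+\eta)$. Call a greedy node $A$ *stalled* if $(k+\frac12)\delta(A)\le\theta W(A)$.

**Claim 6.** *If $A$ is stalled, some leaf $C$ of $\pi^*$ satisfies $r(A)\le(1+\eta)\,r(A\cap C)$.*

*Proof.* If $W(A)=0$, then $r(A)=0$. Otherwise take $C$ from Claim 4, and put $B=A\cap C$ and $U=A\setminus C$. Then $W(B)\ge(1-\theta)W(A)>0$, so

$$2\langle U,B\rangle\le W(A)-W(B)\le\tfrac\eta4W(B).$$

Apply the second inequality of (7) with $z=\tau(u)$, multiply by $p(u)$, and sum over $u\in U$. This gives $p(U)W(B)\le2p(B)\langle U,B\rangle$, and hence $p(U)\le\frac\eta4p(B)$. For any $z$, the two inequalities of (7) now give

$$p(B)\,r(U,z)\le2\langle U,B\rangle+2p(U)\,r(B,z)\le\eta\,p(B)\,r(B,z).$$

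So $r(A,z)\le(1+\eta)r(B,z)$ for every $z$. □

Consider the first stalled node on each greedy path that has one. These nodes are disjoint sets. By superadditivity and Claim 6, the leaves at or below them contribute at most $(1+\eta)R(\pi^*)$ to the risk.

Let $\mathcal C$ be the set of the other nonempty leaves. At a node $A$ that is not stalled, the children have total weight $W(A)-\delta(A)\le(1-\eta/(6k))W(A)$. Therefore $\sum_{C\in\mathcal C}W(C)\le e^{-\eta m/(6k)}$.

Since $W(C)\le p(C)^2$, we have $r(C)\le W(C)/p(C)\le W(C)^{1/3}p(C)^{1/3}$. Hölder's inequality gives

$$\sum_{C\in\mathcal C}r(C)\le\Big(\sum_{C\in\mathcal C}W(C)\Big)^{1/3}\Big(\sum_{C\in\mathcal C}\sqrt{p(C)}\Big)^{2/3}\le\exp\Big(\frac{H_{1/2}(p)-\eta m/(6k)}3\Big)\le\epsilon .\qquad\square$$

## F APPENDIX: PROOFS OF THE PROPOSITIONS

**Proof of Proposition 1.** In (a) and (b), relabel the four points so that $\ell(a,a')$ is the smallest of the four cross losses.

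(a) For a metric, write $x=\ell(a,a')$, $y=\ell(a,b')$ and $z=\ell(b,a')$. Then

$$\ell(a,b)\ell(a',b')\le(x+z)(x+y)=2x^2+2yz-(y-x)(z-x)\le2x\,\ell(b,b')+2yz .$$

For a squared Euclidean loss, square Ptolemy's inequality and use $(s+t)^2\le2s^2+2t^2$.

The 0-1 and Hamming losses are metrics. The $F_1$ loss is known to be squared Euclidean (Gower and Legendre, 1986). Indeed, for nonempty sets $S,S'$ of positive examples,

$$F_1(S,S')=\frac{2|S\cap S'|}{|S|+|S'|}=\int_0^12|S\cap S'|\,t^{|S|+|S'|-1}\,dt$$

is an inner product of unit vectors. With $F_1(\emptyset,\emptyset)=1$, the empty set contributes one more unit vector, orthogonal to the rest. So $1-F_1$ is half a squared distance.

(b) We have $\ell(a,b)\le K\ell(b,a')$ and $\ell(a',b')\le K\ell(a,b')$. By (1), any two unit pairs satisfy $\langle v,v'\rangle\ge1/K$. A nearly isolated family of size $M$ therefore has $M(M-1)<K$.

(c) For a nearly isolated family of size $M$, the matrix $(\langle v_i,v_j\rangle)$ is strictly diagonally dominant with unit diagonal, so it is positive definite. The matrix of $\ell$ on the points involved thus has at least $M$ positive eigenvalues.

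(d) For $i=1,\dots,M$, put mass $M^{2i}$ on $a_i=i/M$ and mass $M^{-2i}/2$ on $b_i=1+(i+\frac12)/M$. The only nonzero losses are $\ell(a_i,b_j)=1$ for $i\le j$. These are unit pairs, and their cross weight is $\sum_{i<j}M^{2(i-j)}<1$. □

**Proof of Proposition 2.** Fix a labeling $a$. Let $b$ and $c$ differ from $a$ on the sets $B$ and $C$ respectively. Suppose there are $x\in B\cap C$ and $x'\in C\setminus B$. Give $a,b,c$ the masses $t^2,\ t,\ 1-t-t^2$.

Observing the label $a(x')$ leaves the version space $\{a,b\}$. Comparing the marginal gain of $x$ before and after this observation gives

$$2t^2\big[tL(a,b)+(1-t-t^2)L(a,c)\big]\ \ge\ \frac{2t^3L(a,b)}{t+t^2}.$$

Dividing by $2t^2$ and letting $t\to0$ yields $L(a,c)\ge L(a,b)$. Hence $L(a,b)=L(a,c)$ whenever $B$ and $C$ intersect and neither contains the other.

This relation connects all two-element sets, and it joins each set of size $2,\dots,|\mathcal X|-1$ to a two-element set. So $L(a,\cdot)$ takes a single value $\kappa(a)$ at all these distances. By symmetry, $\kappa(a)=\kappa(b)$ when $a$ and $b$ are at distance 2 or 3. Such steps connect all labelings, so $\kappa$ is constant. □
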